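# Recursive empirical Bayes tests for a truncation parameter: optimal regret with optimal memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Bayes tests for one-sided truncation families under asymmetric loss. The tests read $n$ past observations once and keep only one of $S\le n$ memory states; updates may be randomized and time dependent. Assume that the derivative of the loss divided by the carrier of the family is bounded, except possibly near the upper endpoint. We construct one test whose regret is $O(\rho_n(G)+1/S)$ at every prior $G$ that has finite mean loss and makes rejection strictly preferable somewhere. Here $\rho_n(G)\le n^{-1/2}$ is an explicit modulus, and no smoothness is needed. If the ratio is bounded everywhere, the bound is uniform over all priors with finite mean loss. The modulus is locally minimax when $G$ also charges the interior of the null hypothesis. On sufficiently large classes with margin index $\lambda\ge1$, the minimax regret with $S$ states has exact order $n^{-\lambda/(\lambda+1)}+1/S$.

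## 1 Introduction

The empirical Bayes (EB) approach is due to Robbins [1], and convergence rates for EB tests go back to Johns and Van Ryzin [2]. Tests for truncation parameters are treated in [3–6]. Li and Gupta [4] found an optimal rate for monotone tests of a lower truncation parameter. Liang [5] obtained the rate $n^{-2/3}$ under linex loss for a related family supported on $[\theta,m\theta]$.

Our starting point is [6], which seeks a test that is updated as each observation arrives. Its main result, Theorem 3.2, bounds the regret of a recursive kernel test by $O(n^{-\lambda s/(2s+2)})$, $0<\lambda\le1$, under $s$ derivatives and several moment conditions. That exponent is always below $1/2$, and what is updated is a whole function. We determine both the best rate and the memory that a recursion needs to attain it.

The model is
$$f(x|\theta)=u(x)\varphi(\theta)I(a<\theta<x<b),\qquad 1/\varphi(\theta)=\int_\theta^b u(x)\,dx<\infty, \tag{1}$$
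where $-\infty\le a<b\le\infty$ and $u>0$. For a given $\theta_0\in(a,b)$ we test $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$.

Let $\ell$ be strictly increasing and locally absolutely continuous, with $\ell(\theta_0)=0$. Accepting $H_0$ costs $\ell^+(\theta)$ and rejecting it costs $\ell^-(\theta)$. This covers linear and linex losses, and the asymmetric loss of [6]:
$$\ell(\theta)=-k_1(\theta-\theta_0)^2I(\theta<\theta_0)+[k_2(\theta-\theta_0)^2+k_3(\theta-\theta_0)]I(\theta\ge\theta_0),\quad k_i>0. \tag{2}$$
(The labels of the two actions are interchanged in [6], which does not affect regrets.) We use one of two conditions.

**(A1)** $\ell'/u$ is bounded on $(a,x)$ for every $x<b$.

**(A2)** $\ell'/u$ is bounded on $(a,b)$.

For the loss (2), the shifted exponential and Pareto families satisfy (A1). If $(a,b)$ is bounded and $\inf u>0$, as in the uniform family, then (A2) holds.

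Throughout, a prior $G$ is assumed to satisfy $E|\ell(\theta)|<\infty$, and $f_G$ is the marginal density of $X$. A test that accepts with probability $\delta(x)$ has Bayes risk
$$R(\delta,G)=E\ell^-(\theta)+\int_a^b\beta(x)\delta(x)\,dx,\qquad \beta(x)=u(x)\int_{(a,x]}\ell\varphi\,dG .$$
The Bayes test is therefore $\delta_G=I(\beta\le0)$. An EB test $\delta_n$ also uses independent past observations $X_1,\dots,X_n$ from $f_G$. Its regret is $\operatorname{Reg}(\delta_n,G)=ER(\delta_n,G)-R(\delta_G,G)$.

Call an EB test *recursive with $S$ states* if
$$M_i=\Psi_i(M_{i-1},X_i,U_i)\in\{1,\dots,S\},\quad M_0=1,\qquad \delta_n(x)=\delta(M_n,x).$$
The $U_i$ are fresh independent uniform variables. The maps may depend on $i,n,S$ and the model, but not on $G$. Thus the time index is not charged to memory, as in Cover [7].

Our measure of the difficulty of a prior is
$$\omega_G(\eta)=P_{\theta_0}\{|\beta(X)|\le\eta f(X|\theta_0)\},\qquad
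\rho_n(G)=\sup_{\eta>0}\min\Big\{\eta\,\omega_G(\eta),\frac1{n\eta}\Big\}. \tag{3}$$
Theorem 3.1 gives a recursive test with $S\le n$ states and regret $O(\rho_n(G)+1/S)$. Under (A1) this holds for each prior with $\beta>0$ somewhere, and under (A2) it holds uniformly over all priors. In particular the rate $n^{-1/2}$, which [6] only approaches, is attained with no smoothness and $\frac12\log_2n+O(1)$ bits. With more states the test attains faster rates, up to $1/n$, at easier priors. Theorems 3.2 and 3.3 show that neither term can be improved. Theorem 3.4 treats smooth marginals.

Several ideas come from other work. Cutting an interval by noisy comparisons of a convex function is standard; see [8]. Zhu, Chatterjee, Duchi and Lafferty [9] use a modulus based on the flat set of a convex function and attain it by bisection, up to logarithms, with a gradient oracle. Cator [10] proves local optimality for monotone estimation, and [11] combines bisection with sequential tests. Counters and runs as finite-memory tests go back to [7, 12], and recursive amplification of the bias of a coin appears in [13]. Wu, Wang and Deng [14] obtain the squared error $n^{-1}+S^{-2}$ for a scalar Gaussian mean by a different, modular construction. What is new here, as far as we know, is an EB test that is optimal both prior by prior and in its number of states, with no logarithmic loss in either.

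Section 2 constructs the test, and Section 3 proves the rates and lower bounds.

## 2 Construction of the Recursive EB Test

Put $T(x)=\varphi(\theta_0)\int_{\theta_0}^xu$. This maps $(a,b)$ onto an interval $(z_0,1)$ with $z_0<0$. Given $\xi=T(\theta)$, the variable $Z=T(X)$ is uniform on $(\xi,1)$. Let $\Lambda=\ell\circ T^{-1}$. Then (A1) says that $\Lambda'$ is bounded on $(z_0,t)$ for each $t<1$, and (A2) says that $\Lambda'$ is bounded. Define
$$\mu(d\xi)=\frac{P(\xi\in d\xi)}{1-\xi},\qquad g(z)=\mu(z_0,z],\qquad B(z)=\int_{(z_0,z]}\Lambda\,d\mu .$$
The density of $Z$ is $g$, and $g(z)\le1/(1-z)$. Also $\beta=(B\circ T)T'$ and $\int|B|\le E|\ell(\theta)|$. Writing $|\cdot|$ for Lebesgue measure,
$$\omega_G(\eta)=|\{z\in[0,1):|B(z)|\le\eta\}|.$$

The function $B$ is nonpositive on $(z_0,0]$, and nondecreasing and right-continuous on $[0,1)$. Hence the test that accepts when $Z\le t$ has regret
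$$r(t)=\int_0^tB-\min_{0\le t'\le1}\int_0^{t'}B,\qquad 0\le t\le1 .$$
We look for a near-minimizer of this convex function. Below, $c$ and $C$ are positive constants that may change from line to line and never depend on $n$ or $S$.

**Lemma 2.1.** *If $\chi$ is bounded and vanishes outside $[0,t]$, $t<1$, then*
$$\int\chi B=E\Big[\Lambda(Z)\chi(Z)-\Lambda'(Z)\int_Z^1\chi\Big]. \tag{4}$$
*Moreover $B\ge-\sup_{z<0}\Lambda'(z)$ on $[0,1)$.*

**Proof.** Tonelli's theorem gives
$$\int_{z_0}^y\Lambda'g=\int_{(z_0,y]}(\Lambda(y)-\Lambda(\xi))\,\mu(d\xi)=\Lambda(y)g(y)-B(y). \tag{5}$$
Multiply by $\chi(y)$ and integrate to get (4). Taking $y=0$ gives the second claim. ∎

**Lemma 2.2.** *For real $n\ge1$, $\rho_n=\rho_n(G)$ has the following properties.*

(I) *$0<\rho_n\le n^{-1/2}$, and $\rho_n\le k\rho_{kn}$ for $k\ge1$.*

(II) *If $\rho\ge\rho_n$ and $\gamma=1/(n\rho)$, then $|\{z\in[0,1):|B(z)|<\gamma\}|\le n\rho^2$. If $\rho=\rho_n$, then also $\omega_G(\gamma)\ge n\rho^2$.*

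**Proof.** Part (I) follows from (3) and $\omega_G\le1$. For $\eta<\gamma$ we have $1/(n\eta)>\rho_n$, so $\eta\omega_G(\eta)\le\rho$. Let $\eta\uparrow\gamma$ to get the first claim of (II).

Suppose that $\rho=\rho_n$ and $\gamma\omega_G(\gamma)<\rho$. By right-continuity, $\eta_1\omega_G(\eta_1)<\rho$ for some $\eta_1>\gamma$. Then $\rho_n\le\max\{\eta_1\omega_G(\eta_1),1/(n\eta_1)\}<\rho$, a contradiction. ∎

**Intervals and cuts.** Put $\kappa=4/5$ and $H_j=\kappa^j$. An *interval of level $j$* is a closed subinterval of $[0,1]$ of length $H_j$ whose left end is a multiple of $H_j/16$ or equals $1-H_j$. There are at most $16/H_j$ of them. The *cells* of such an interval $I$ are its second quarter $J_-$ and its third quarter $J_+$.

A *cut* uses a cell $J$ and a verdict $\sigma=\pm1$. It removes the part of $I$ to the right of $J$ if $\sigma=+1$, and the part to the left of $J$ if $\sigma=-1$. The remainder has length at most $\frac34H_j=\frac{15}{16}H_{j+1}$. It therefore lies in an interval $I'$ of level $j+1$, chosen by a fixed rule, which replaces $I$. Consecutive intervals intersect, so a chain of intervals starting at level $j$ has a union of diameter at most $5H_j$.

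Write $r(I)=\min_Ir$ and $\Delta_J=\int_JB$. The *damage* of a cut is $(r(I')-r(I))^+$.

**Lemma 2.3.** *The damage is at most $2|\Delta_J|$. It is zero unless $\sigma B<0$ throughout the interior of $J$.*

**Proof.** Let $\sigma=+1$. If $B\ge0$ at an interior point of $J$, then $r$ is nondecreasing to the right of $J$ and there is no damage. Otherwise $\Delta_J<0$, and $B\ge\Delta_J/|J|$ on the removed part, whose length is at most $2|J|$. The other verdict is symmetric. ∎

**Coins.** For a cell $J=[t_1,t_2]$ of length $h\le1/4$, let $K_J=1+\sup_{z<t_2}\Lambda'(z)$. Convert an observation $Z$ into a *coin* $Y_J\in\{-1,0,1\}$ by
$$P(Y_J=1|Z)=\frac h4+\frac{\Lambda(Z)I(Z\in J)}{4K_J},\qquad
P(Y_J=-1|Z)=\frac h4+\frac{\Lambda'(Z)(t_2-t_1\vee Z)^+}{4K_J}.$$
These probabilities sum to at most $(3h+1)/4\le1$. Every coin uses a new observation. By (4), $p=P(Y_J=1)$ and $q=P(Y_J=-1)$ satisfy
$$h/4\le\min(p,q)\le h/2,\qquad p-q=\Delta_J/(4K_J). \tag{6}$$

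The error bounds in Lemmas 2.4–2.6 use only the following hypothesis, for some $K\ge1$. Their constants depend only on $K$.

**(K)** $B\ge-K$ on $[0,1)$, and the coins of every cell satisfy (6) with $0<K_J\le K$.

Under (K), with $y_J=|\Delta_J|/(2Kh)$,
$$|p-q|\ge hy_J/2,\qquad \max(p,q)/\min(p,q)\ge1+y_J. \tag{7}$$

The next lemma trades observations for memory: each step multiplies the number of states by about three and the accuracy by six.

**Lemma 2.4.** *There is an absolute constant $\Gamma$ with the following property. For integers $W\ge1$, $d\ge0$ and a cell $J$ of length $h$, a routine with at most $3^d(2W+2)$ states reads $\Gamma^d\lceil4W^2/h\rceil$ coins and returns a verdict $\sigma$. Under (K),*
$$|\Delta_J|\,P(\sigma\Delta_J<0)\le\frac{4Kh}{6^dW}.$$

**Proof.** We build a symmetric routine with outputs $+,-,0$. By symmetry assume $\Delta_J>0$, and write $y=y_J$ and $L=6^dW$. We show by induction on $d$ that the output probabilities satisfy
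$$P_-=(q/p)^LP_+,\qquad P_0\le\tfrac12\min\{1,1/(Ly)\}. \tag{8}$$
By (7), these imply
$$P_+\ge\tfrac14,\qquad 1-P_+\le(1+y)^{-L}+P_0\le2/(Ly). \tag{9}$$

For $d=0$, add coins until the sum reaches $\pm W$, and return its sign. Return $0$ if the allotted coins run out first. Reflecting paths gives the identity in (8). Let $\zeta$ be the exit time without a time limit and put $x=\frac12\log(p/q)$. Wald's identity and $\tanh(Wx)\le W\tanh x$ give
$$E\zeta=\frac{W\tanh(Wx)}{p-q}\le\min\Big\{\frac{W^2}{p+q},\frac W{p-q}\Big\}\le\frac{2W^2}h\min\Big\{1,\frac1{Wy}\Big\}.$$
Markov's inequality completes (8). There are $2W+1$ states.

To pass from $d$ to $d+1$, let a round consist of six runs of the previous routine. Call the round decisive if all six outputs are equal and nonzero. Perform $\Gamma/6$ rounds and return the sign of the first decisive one, or $0$ if there is none. This raises the ratio $P_-/P_+$ to the sixth power.

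By (9), a round is indecisive with probability at most $\min\{1-4^{-6},12/(Ly)\}$. Choose $\Gamma$ divisible by six with $(1-4^{-6})^{\Gamma/6-1}\le1/144$. Then (8) holds with $6L$ in place of $L$.

The position in the schedule is determined by the time index. Besides the state of the inner routine, we need only record whether the current round is all $+$, all $-$ or spoiled. Two more states hold a final answer. So $V$ states become $3V+2$, which gives the stated count.

Finally replace the output $0$ by $+$, and apply (9). ∎

**Lemma 2.5 (finishing).** *Let $I$ have level $j$, let $H=H_j$, and let $\nu H\ge1$. There is a routine that uses $O(\nu)$ observations and $O(\sqrt{\nu H})$ states, with absolute constants, and returns $\hat t\in[0,1]$. Under (K),*
$$Er(\hat t)\le r(I)+C\sqrt{H/\nu}.$$

**Proof.** Fix $\varepsilon>0$ with $\Gamma^\varepsilon\kappa<1$, and put $m_i=\kappa^i\sqrt{\nu H}$. For $i=0,1,\dots$, as long as $m_i\ge1$, cut the current interval using its left cell and the verdict of Lemma 2.4 with
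$$d_i=\min\{\lfloor\varepsilon i\rfloor,\lfloor\log_3m_i\rfloor\},\qquad W_i=\lceil3^{-d_i}m_i\rceil .$$
Return the left end of the last interval.

Stage $i$ uses $O(\nu(\Gamma^\varepsilon\kappa)^i)$ observations, and these numbers sum to $O(\nu)$. Its interval lies within $5H$ of $I$, so it has $O(\kappa^{-i})$ possible values. Its verdict routine has at most $6m_i$ states. Thus $O(m_0)$ states suffice at every time, including the end.

By Lemmas 2.3 and 2.4, the expected damage at stage $i$ is at most
$$\frac{2KH\kappa^i}{2^{d_i}m_i}=2K\,2^{-d_i}\sqrt{H/\nu}.$$
Each value of $\lfloor\log_3m_i\rfloor$ occurs at most five times, so
$$\sum_i2^{-d_i}\le\sum_{i\ge0}2^{-\lfloor\varepsilon i\rfloor}+10 .$$
The last interval has length less than $\sqrt{H/\nu}$. Since $B\ge-K$, using its left end costs at most $K\sqrt{H/\nu}$ more. ∎

**The search.** Before finishing, we must shorten the interval to a length suited to the unknown prior. Let $1\le Q\le\nu\le Q^2$, and let $j_*$ be the largest $j$ with $H_j\ge\nu/Q^2$. Then $\nu H_j\ge1$ for $j\le j_*$. Put $L_j=\lceil4\sqrt{\nu H_j}\rceil$.

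A *trial* at an interval of level $j<j_*$ draws a fair sign $\sigma$ and starts a counter at $1$. It adds successive values of $\sigma Y_{J_\sigma}$ until the counter reaches $0$ or $2L_j+1$. At $0$, a new trial begins. At $2L_j+1$, we cut with cell $J_\sigma$ and verdict $\sigma$, and continue at the next level. The search is idle at level $j_*$.

The complete procedure is as follows.

1. Starting from $[0,1]$, search for $\lceil\nu\rceil$ observations.
2. Abandon the current trial, keep the interval, and search for another $\lceil\nu\rceil$ observations.
3. Apply Lemma 2.5 to the interval reached, obtaining $\hat t$.

**Lemma 2.6.** *For an absolute constant $C_0\ge1$, the procedure uses at most $C_0\nu$ observations and $C_0Q$ states. Under (K),*
$$Er(\hat t)\le C\max\{\rho_\nu(G),1/Q\}.$$

**Proof.** The bound on observations is immediate. In steps 1 and 2 the state consists of an interval, a sign and a counter. In step 3 it consists of the starting interval, which fixes the schedule, and the state in Lemma 2.5. In each case the number of states is at most an absolute constant times
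$$\sum_{j\le j_*}H_j^{-1}\sqrt{\nu H_j}=O\big(\sqrt{\nu/H_{j_*}}\big)=O(Q).$$

Put $\rho=\max\{\rho_\nu(G),1/Q\}$, $\gamma=1/(\nu\rho)\le1$ and $H^*=\nu\rho^2$. Call level $j$ *coarse* if $H_j\ge8H^*$. Since $H_{j_*}<\frac54H^*$, coarse levels precede $j_*$. Suppose that $B$ does not change sign in the interior of a cell $J$ of length $h$ at a coarse level. Lemma 2.2 then gives $|\Delta_J|\ge\gamma(h-H^*)\ge\gamma h/2$, that is,
$$y_J\ge\gamma/(4K). \tag{10}$$

*One level, with no time limit.* Write $h=H_j/4$, $L=L_j$ and $W=2L+1$. In a trial of sign $\sigma$, let $p',q'$ be the probabilities of an upward and a downward step, and put $x_\sigma=q'/p'$. By the gambler's ruin formula, the trial ends in a cut with probability
$$\pi_\sigma=\Big(\sum_{i=0}^{W-1}x_\sigma^i\Big)^{-1}.$$
Let $e_i$ be the mean number of coins read while the counter is at $i$, with $e_W=0$. Counting net crossings gives $p'e_i-q'e_{i+1}=\pi_\sigma$ for $1\le i<W$. Hence
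$$p'e_i=\pi_\sigma\sum_{l=0}^{W-1-i}x_\sigma^l\le1,$$
and a trial has mean length at most $4W/h$.

By monotonicity there is a sign $\sigma$ with $\sigma B\ge0$ in the interior of $J_\sigma$. Its cut causes no damage. By (7), $x_\sigma\le1/(1+y_{J_\sigma})$, so
$$\pi_\sigma\ge\max\{1/W,\ y_{J_\sigma}/(1+y_{J_\sigma})\}.$$
The mean number of trials is at most $2/\pi_\sigma$. By (10) and Wald's identity, the mean time spent at a coarse level is at most
$$CW/(h\gamma)\le C\nu\sqrt{H^*/H_j}. \tag{11}$$

Suppose that the opposite sign can cause damage, and put $y=y_{J_{-\sigma}}$. By Lemma 2.3, $B$ has constant sign in the interior of $J_{-\sigma}$, and $x_{-\sigma}\ge1+y$. The arithmetic–geometric mean inequality gives $\pi_{-\sigma}\le W^{-1}(1+y)^{-L}$. The cut therefore has this sign with probability at most $\pi_{-\sigma}/\pi_\sigma\le(1+y)^{-L}$. The expected damage is at most
$$4Khy(1+y)^{-L}.$$
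At any level this is at most $4Kh/L\le C\sqrt{H_j/\nu}$. At a coarse level, use $(1+y)^L\ge(Ly/4)^4$ and (10) to bound it instead by
$$Ch/(L^4\gamma^3)\le C\rho H^*/H_j .$$
Sum the first bound over the levels that are not coarse and the second over the coarse ones. Both sums are geometric and at most $C\rho$.

*The two timed searches.* Each is an initial segment of a search without a time limit. So the interval $\hat I$ reached after step 2 satisfies $Er(\hat I)\le C\rho$.

Let $j$ be coarse. Summing (11) shows that, from any interval and a fresh trial, the mean time to pass level $j$ is at most $C\nu\sqrt{H^*/H_j}$. Apply Markov's inequality to step 1, and conditionally to step 2. This gives
$$P(|\hat I|\ge H_j)\le CH^*/H_j .$$
Consequently
$$E|\hat I|^{1/2}\le\sqrt{8H^*}+C\sum_{j\text{ coarse}}H^*H_j^{-1/2}\le C\sqrt{H^*}.$$
(The restart in step 2 is what makes this sum geometric.) Lemma 2.5 now gives $Er(\hat t)\le C\rho+C\sqrt{H^*/\nu}\le C\rho$. ∎

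**The test.** Let $1\le S\le n$. If $S<C_0$, put $\hat t=0$. Otherwise run the procedure with $Q=S/C_0$ and $\nu=\min\{n/C_0,Q^2\}$. Define
$$\delta_{n,S}(x)=I(T(x)\le\hat t). \tag{12}$$
This is a monotone recursive test with $S$ states. It uses no information about $G$.

## 3 Convergence Rates and Their Optimality

For $D\ge2$ let
$$\mathcal G_D=\{G:\ E|\ell(\theta)|\le D,\ \ B(1-1/D)\ge1/D\}.$$
A prior belongs to some $\mathcal G_D$ exactly when $\beta>0$ somewhere, that is, when always accepting is not a Bayes test.

**Theorem 3.1.** *Assume (A1). There is $C=C(u,\ell,D)$ such that, for all $1\le S\le n$ and $G\in\mathcal G_D$,*
$$\operatorname{Reg}(\delta_{n,S},G)\le C\Big(\rho_n(G)+\frac1S\Big)\le C\Big(\frac1{\sqrt n}+\frac1S\Big). \tag{13}$$
*Under (A2), (13) holds for all priors, with $C=C(u,\ell)$.*

**Proof.** First suppose that (K) holds. If $S<C_0$, then $r(0)\le K\le KC_0/S$. Otherwise apply Lemma 2.6. By Lemma 2.2(I), $\rho_\nu\le1/Q$ if $\nu=Q^2$, and $\rho_\nu\le C_0\rho_n$ if $\nu=n/C_0$. This gives (13). Under (A2), Lemma 2.1 shows that (K) holds with $K=1+\sup\Lambda'$, which proves the last assertion.

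Now assume (A1) and $G\in\mathcal G_D$. Choose $j_0$ with $6H_{j_0}\le1/(2D)$, and put $\tau=1-H_{j_0}/4$. All cells of level at most $j_0$ lie in $[0,\tau]$.

For the analysis only, consider a modified run. In it, the coins of each cell $J\not\subset[0,\tau]$ are replaced by coins with $\min(p,q)=h/4$ and $p-q=\Delta_J/(4D)$. These exist because $|\Delta_J|\le D$. The modified run satisfies (K) with $K=\max\{D,1+\sup_{z<\tau}\Lambda'\}$. So its output $\tilde t$ obeys $Er(\tilde t)\le C(\rho_n+1/S)$.

Couple the two runs so that they agree until a replaced coin is used. If that happens, the modified run has reached an interval of level greater than $j_0$ containing a point beyond $\tau$. Then
$$\tilde t\ge\tau-5H_{j_0}\ge1-\frac1{2D},\qquad r(\tilde t)\ge\int_{1-1/D}^{1-1/(2D)}B\ge\frac1{2D^2}.$$
Since $r\le D$, in every case
$$r(\hat t)\le(1+2D^3)\,r(\tilde t). \tag{14}$$
Taking expectations proves the theorem. ∎

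For $\lambda\ge1$ define
$$\mathcal G_{D,\lambda}=\{G\in\mathcal G_D:\ \omega_G(\eta)\le D\eta^{\lambda-1}\text{ for all }\eta>0\}.$$
This is a margin condition in the sense of [15], and $\mathcal G_{D,1}=\mathcal G_D$. It follows from $\int_0^1|B|^{1-\lambda}\le D$, so $\lambda$ plays the role that it has in [6], where only $\lambda\le1$ is considered. By (3),
$$\rho_n(G)\le D^{1/(\lambda+1)}n^{-\lambda/(\lambda+1)},\qquad G\in\mathcal G_{D,\lambda}. \tag{15}$$

**Remark 1.** For a fixed prior, $\rho_n(G)\ge c/n$. So the single sequence $\delta_{n,n}$ has regret $O(\rho_n(G))$ at every prior covered by Theorem 3.1. In particular its regret is:

- $o(n^{-1/2})$ if $\beta$ has at most one zero in $(\theta_0,b)$, since then $\omega_G(\eta)\to0$ as $\eta\to0$, and $\rho_n\le\max\{\sqrt{\omega_G(\eta)/n},1/(n\eta)\}$ for every $\eta$;
- $O(n^{-2/3})$ if, near a zero of $\beta$ in $(\theta_0,b)$, $u$ is bounded and $G$ has a density bounded away from zero, since then $\omega_G(\eta)\le C\eta$;
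- $O(1/n)$ if $\inf_{[0,1)}|B|>0$.

The modulus cannot be improved locally, even with unlimited memory.

**Theorem 3.2.** *Assume (A1). Let $G(\theta<\theta_0)>0$, and let $\beta>0$ somewhere. There are constants $c,D$ and, for all large $n$, priors $G_+,G_-\in\mathcal G_D$ with the following properties.*

(I) *Their marginals are within Hellinger distance $O(n^{-1/2})$ of $f_G$.*

(II) *$\omega_{G_\pm}(\eta)\le\omega_G(2\eta)$ for all $\eta$, and hence $\rho_n(G_\pm)\le2\rho_n(G)$.*

(III) *Every EB test satisfies $\max_\pm\operatorname{Reg}(\delta_n,G_\pm)\ge c\rho_n(G)$.*

**Proof.** Put $\gamma=1/(n\rho_n)$ and $H=n\rho_n^2$, so that $\gamma H=\rho_n$ and $\gamma^2H=1/n$. By Lemma 2.2(II) and monotonicity, there is $F=[t_1,t_2)\subset[0,1)$ of length $H$ with
$$B\le-\gamma\text{ on }[0,t_1),\qquad |B|\le\gamma\text{ on }F,\qquad B\ge\gamma\text{ on }[t_2,1).$$
The assumptions provide $0<z_1<z_2<1$ and $\eta_0>0$ with $B(z_1)<-\eta_0$ and $B(z_2)>\eta_0$. The closure $\bar F$ meets $[z_1,z_2]$. If $\gamma\le\eta_0$, it lies inside $[z_1,z_2]$; otherwise $H\le1/(n\eta_0^2)$. So for large $n$, $\bar F$ lies in a fixed compact subinterval of $(0,1)$. There $\Lambda$, $1/\Lambda$ and $\Lambda'$ are bounded.

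Let $B_\pm=\pm\gamma$ on $F$ and $B_\pm=B$ elsewhere. These functions are nondecreasing and right-continuous on $[0,1)$, and $|B_\pm|\ge|B|$. They are generated by the positive measures $\mu_\pm$ equal to $dB_\pm/\Lambda$ on $\bar F$ and to $\mu$ elsewhere.

Put $g_\pm(z)=\mu_\pm(z_0,z]$ and $e=B_\pm-B$. For $z<t_1$ we have $g_\pm=g$. For $z\ge t_1$, integration by parts gives
$$|g_\pm(z)-g(z)|=\Big|\frac{e(z)}{\Lambda(z)}+\int_{t_1}^z\frac{e\Lambda'}{\Lambda^2}\Big|\le C\gamma\,[I(z\in F)+H].$$
Since $g\ge g(0)>0$ on $[0,1)$,
$$\|\sqrt{g_\pm}-\sqrt g\|_2^2\le C\gamma^2H=C/n.$$
In particular $c_\pm=\int g_\pm=\int(1-\xi)\,d\mu_\pm$ lies in $[1/2,2]$ for large $n$.

Let $G_\pm$ be the prior under which $\xi$ has law $(1-\xi)\mu_\pm(d\xi)/c_\pm$. Its functions $g$ and $B$ are $g_\pm/c_\pm$ and $B_\pm/c_\pm$. Normalization at most doubles the distance above, which proves (I). Property (II) follows from $|B_\pm|/c_\pm\ge|B|/2$. Apart from normalization, the prior has changed only on a fixed compact set, so $G_\pm\in\mathcal G_D$ for a fixed $D$.

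On $F$ the Bayes test rejects under $G_+$ and accepts under $G_-$. Write $\delta_n$ as a function of $z$, and let $P_\pm$ be the laws of the past sample. The two regrets sum to at least
$$\frac\gamma2\int_F\big[E_+\delta_n(z)+E_-(1-\delta_n(z))\big]dz\ge\frac{\rho_n}2\int dP_+\wedge dP_-\ge\frac{\rho_n}4\Big(1-\frac Cn\Big)^{2n}.$$
The last step is Le Cam's inequality $\int dP_+\wedge dP_-\ge\frac12(\int\sqrt{dP_+dP_-})^2$. This proves (III). ∎

**Theorem 3.3.** *Assume (A1), let $\lambda\ge1$, and let $D$ be sufficiently large, depending on $u,\ell,\lambda$. Uniformly in $n,S\ge1$,*
$$\inf_{\delta_n}\ \sup_{G\in\mathcal G_{D,\lambda}}\operatorname{Reg}(\delta_n,G)\asymp n^{-\lambda/(\lambda+1)}+\frac1S,$$
*where the infimum is over recursive tests with $S$ states. The test $\delta_{n,S\wedge n}$ attains this order without knowing $D$ or $\lambda$. Under (A2), the corresponding minimax regret over all priors has exact order $n^{-1/2}+1/S$.*

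**Proof.** The upper bounds follow from Theorem 3.1 and (15).

For the lower bounds, fix $\xi_0\in(z_0,0)$. Let $B_0$ be nondecreasing and right-continuous on $[0,1)$, equal to $-1$ on $[0,1/4)$ and to $1$ on $[3/4,1)$. Take $\mu$ proportional to the sum of $dB_0/\Lambda$ and an atom of mass $1/|\Lambda(\xi_0)|$ at $\xi_0$, normalized by $\int(1-\xi)\,d\mu=1$. This defines a prior with $B=c_1B_0$ on $[0,1)$. The quantities $c_1$, $1/c_1$ and $E|\ell|$ are bounded by constants depending only on the model.

*The sample term.* On $[1/4,3/4)$ take $B_0=0$ if $\lambda=1$, and
$$B_0(z)=\operatorname{sgn}(z-\tfrac12)\,|4z-2|^{1/(\lambda-1)}$$
if $\lambda>1$. Then $\omega_G(\eta)\asymp\min\{1,\eta^{\lambda-1}\}$, so $\rho_n(G)\asymp n^{-\lambda/(\lambda+1)}$. The priors of Theorem 3.2 lie in $\mathcal G_{D,\lambda}$ for large $D$. They give the lower bound $cn^{-\lambda/(\lambda+1)}$ for large $n$, for all tests. It extends to all $n$ because the unrestricted minimax regret is nonincreasing in $n$.

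*The memory term.* For $i=0,\dots,S$, let $G_i$ come from the function $B_0$ that jumps from $-1$ to $1$ at $t_i=1/4+i/(2S)$. Then $|B|\ge c$ on $[0,1)$, so all $G_i$ lie in $\mathcal G_{D,\lambda}$ for a large $D$ independent of $S$.

The Bayes tests for $G_i$ and $G_{i'}$ disagree between $t_i$ and $t_{i'}$. For $i\ne i'$, the regrets of any fixed decision function at these two priors therefore sum to at least $c/(2S)$. So each of the $S$ functions $\delta(m,\cdot)$ has regret below $c/(4S)$ at no more than one $G_i$. There are $S+1$ priors. At one of them, every final state has regret at least $c/(4S)$. ∎

When the smoothness assumed in [6] is available together with a margin condition, the same cuts can exploit it.

**Theorem 3.4.** *Assume (A1), and let an integer $s\ge1$ and $1<\lambda\le2$ be given. There is a recursive test with $O(n^2)$ states, depending on $s$ and $\lambda$, such that*
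$$\operatorname{Reg}(\delta_n,G)=O\big(n^{-\lambda s/(2s+1)}\big)$$
*for every $G\in\bigcup_D\mathcal G_{D,\lambda}$ with $B\in C^s[0,1)$.*

By (5), the smoothness condition holds if $u$, $\ell$ and $f_G$ belong to $C^s[\theta_0,b)$. At $\lambda=2$ the exponent is the classical one for kernel methods; the point in that case is that $2\log_2n+O(1)$ bits suffice.

**Proof.** Put $\eta=n^{-s/(2s+1)}$, $w=\frac14n^{-1/(2s+1)}$ and
$$x_j=H_j/\eta^{\lambda-1},\qquad a_j=c_0\min\{x_j,x_j^{-1/(\lambda-1)}\},\qquad N_j=\lfloor a_jn\rfloor,$$
where $c_0=c_0(\lambda)$ ensures $\sum_j a_j\le1$. Let $\mathcal K$ be a bounded kernel on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,s-1$.

Start from $[0,1]$. At level $j$, let $t$ be the midpoint of the current interval. Put $\chi(z)=\mathcal K((z-t)/w)$ if $t\le1/2$, and $\chi(z)=\mathcal K((t-z)/w)$ otherwise. Let $\psi(Z)$ be the expression in brackets in (4). It is bounded in absolute value by
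$$A_t=2\|\mathcal K\|_\infty\Big(1+\sup_{z<t\vee3/4}\Lambda'(z)\Big).$$
Form a coin equal to $\operatorname{sgn}\psi(Z)$ with probability $|\psi(Z)|/A_t$, and to $0$ otherwise. Let $\sigma$ be the sign of the sum of $N_j$ such coins, with ties counted as $+$. Cut with cell $J_\sigma$ and verdict $\sigma$. Stop when $H_j\le\eta^\lambda$ and use the left end as the threshold. Since $\eta^{-\lambda}\le n$, this takes $O(n^2)$ states.

Let $\tau$ be as in the proof of Theorem 3.1. The argument for (14) allows us to analyze instead the run that uses the verdict $\operatorname{sgn}B(t)$ whenever $t>\tau$. Those cuts cause no damage.

For $t\le\tau$, Taylor's theorem, (4) and $g\le1/(1-\tau)$ on $[0,\tau]$ give
$$p+q\le Cw,\qquad p-q=wA_t^{-1}(B(t)+O(\eta)),\qquad A_t\le C.$$
By Chernoff's bound, a sum of $N$ coins fails to have the sign of $p-q\ne0$ with probability at most
$$(1-(\sqrt p-\sqrt q)^2)^N\le\exp\{-N(p-q)^2/(2p+2q)\}.$$
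Write $|B(t)|=y\eta$. Since $nw\eta^2=1/4$, we obtain $P(\sigma B(t)<0)\le Ce^{-ca_jy^2}$. The constant $C$ absorbs bounded values of $y$ and the rounding of $N_j$.

By Lemma 2.3, damage requires $\sigma B(t)<0$ and $|B|\le|B(t)|$ on $J_\sigma$. In that case $H_j/4\le\omega_G(y\eta)$, so $x_j\le4Dy^{\lambda-1}$. Given the current interval, the expected damage is thus at most
$$C\eta^\lambda x_j\,y\,e^{-ca_jy^2}\,I(x_j\le4Dy^{\lambda-1}).$$
If $x_j\le1$, maximizing over $y$ gives $C\eta^\lambda\sqrt{x_j}$. If $x_j>1$, the indicator forces $a_jy^2\ge cy$ and $x_j^2\le Cy^{2\lambda-2}$, which gives $C\eta^\lambda/x_j$. These bounds sum to $C\eta^\lambda$. Using the left end costs at most $|B(0)|\eta^\lambda$ more. ∎

**Remark 2.** The horizon need not be known in Theorem 3.1. Run $\delta_{N,N}$ on consecutive blocks of lengths $N=1,2,4,\dots$, and keep the result of the last completed block. At time $n$ that block has length greater than $n/4$. By Lemma 2.2(I), the regret is at most $C(\rho_n(G)+1/n)$ at every time $n$, with at most $(n+1)^2$ states.

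**Remark 3.** Condition (A1) is not assumed in [6]. For the rate $n^{-1/2}$ it can be dropped if the memory may hold one real number in addition to an interval. Let $G\in\mathcal G_D$, and suppose only that $\int_a^x(\ell'/u)^2f_G<\infty$ for each $x<b$. For the loss (2), this follows from the finiteness of the functions $w_1,w_2$ used in [6].

At level $j$, take the left cell $J$ and sum the statistic in (4), with $\chi=I_J$, over $N_j=\lfloor n\sqrt{H_j}/10\rfloor$ observations. Use the sign of the sum as the verdict. Stop when $H_j\le n^{-1/2}$ and return the left end. Note that $\sum_jN_j\le n$.

For $J\subset[0,\tau]$ the statistic has mean $\Delta_J$ and second moment at most $CH_j$. By Lemma 2.3 and Markov's inequality, the expected damage is at most $C\sqrt{H_j/N_j}\le CH_j^{1/4}n^{-1/2}$ for large $n$. The other cells are handled by (14), with the verdict $\operatorname{sgn}\Delta_J$ in the modified run. Summing over $j$ gives regret $O(n^{-1/2})$, again with no smoothness.
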